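# How Far Must MaxOverlap Look Ahead in Linear Bandits?

Claude

*Autonomous unpublished manuscript*

***Abstract.*** The MaxOverlap principle of Zaki, Mohan and Gopalan (2019) picks the next arm so that the confidence ellipsoid protrudes as little as possible from the cone of the empirical best arm. We measure this protrusion in the ellipsoid's own norm and let the rule plan $m$ pulls at a time. How large must $m$ be for the sample complexity to approach the lower bound $2H\log(1/\delta)$? Without noise, a lookahead depending only on the dimension $d$ and the target accuracy would do. With noise, no fixed lookahead is optimal, even as $\delta\to0$ and even for three independent arms. For $K$ arms, the worst-case lookahead needed to come within a factor $1+\epsilon$ of the bound is $\Theta(H\min\{d,\log K\}/\epsilon^2)$. A slowly growing lookahead is asymptotically optimal on every instance.

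## 1 Introduction

In fixed-confidence best arm identification, a learner makes noisy measurements of a linear function on a finite set until it can name the maximiser. A standard test stops once a confidence ellipsoid lies in the cone of parameters for which one arm is best (Soare et al., 2014). The most direct sampling principle is to make as much progress on this test as possible.

Zaki et al. (2019) call this principle MaxOverlap. Their algorithm GLUCB simplifies it by first selecting one rival to the empirical best arm, as does the greedy version of LinGapE (Xu et al., 2018). They analyse two arms and a family of three-arm problems, and conjecture optimality in general. For independent arms, a one-step rule that keeps all the rivals was proposed by Peng et al. (2018) as an asymptotically optimal allocation policy.

The known asymptotically optimal algorithms for linear bandits work differently. They track an optimal design (Jedra and Proutiere, 2020) or use no-regret learners (Degenne et al., 2020; Li et al., 2023). The closest to MaxOverlap is Frank–Wolfe sampling (Wang et al., 2021), which treats all rivals within a tolerance as tied. Degenne et al. (2020) report that a plain Frank–Wolfe heuristic can fail to converge on this nonsmooth problem.

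Exact lookahead seems to remove this difficulty, since it sees every rival. Indeed, concavity shows that each batch *plans* to gain evidence at the optimal rate, up to rounding. But planning leaves many rivals tied, and the next observations break the ties downwards. This loss persists after the estimate has converged, so an analysis that replaces the estimate by its limit gives the wrong answer. To our knowledge, the lookahead needed to overcome this loss has not been studied.

**Contributions and organization.** Section 3 defines MaxOverlap with lookahead $m$. Section 4.1 bounds its sample complexity on every instance. Section 4.2 shows that every fixed $m$, including $m=1$, is suboptimal for standard bandits. Section 4.3 gives a lower bound that determines the required lookahead up to constants. Proofs are in the Appendix.

## 2 Problem Statement and Notation

The arms $x_1,\dots,x_K$ span $\mathbb R^d$ and have norm at most 1. Playing $x$ returns $x^T\theta^*+\varepsilon$, with independent $\mathcal N(0,1)$ noise. The best arm $a^*$ is unique. Put $v_a=x_{a^*}-x_a$, $\Delta_a=v_a^T\theta^*$ and

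$$H=\min_{w}\max_{a\ne a^*}\frac{\|v_a\|^2_{W^{-1}}}{\Delta_a^2},\qquad W=\sum_a w_ax_ax_a^T .$$

Here $w$ ranges over probability vectors. For singular $W$ we use the pseudo-inverse on its range, and the value $\infty$ elsewhere.

Write $\ell=\log(1/\delta)$. The stopping time $\tau$ of any $\delta$-correct algorithm satisfies $\liminf_{\delta\to0}\mathbb E\tau/\ell\ge2H$ (Degenne et al., 2020, Theorem 1). The **overhead** of an algorithm on an instance is

$$\inf\{c:\ \mathbb P(\tau>2cH\ell)\to0\text{ as }\delta\to0\}.$$

*Table 1: Guarantees as $\delta\to0$, with $D=\min\{d,\lfloor\log_2K\rfloor\}$. Precise conditions are in Section 4.*

| Algorithm | Worst-case ratio to the lower bound |
|---|---|
| LinGapE, ratio rule (Xu et al., 2018) | $O(K)$ |
| GLUCB (Zaki et al., 2019) | analysed there for special cases with $K\le3$ |
| LinGame (Degenne et al., 2020) | $1$ |
| MaxOverlap, $m\gtrsim DH$ | $1+\Theta(\sqrt{DH/m})$ |
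| MaxOverlap, $m\to\infty$ and $m=o(\ell)$ | $1$ |

## 3 The MaxOverlap Algorithm with Lookahead

### 3.1 Ingredients of the algorithm

Let $h$ be a best arm under $\theta$, and let $R$ be the cone of parameters for which $h$ is best. Let $\mathcal E=\{\theta':\|\theta'-\theta\|_V\le\beta\}$.

**Definition 1 (MaxOverlap).** The overlap of $\mathcal E$ with $R^c$ is the largest $\|\cdot\|_V$-distance from a point of $\mathcal E\cap\overline{R^c}$ to $\mathcal E\cap\partial R$. It is zero if there is no such point.

This is the definition of Zaki et al., with $\|\cdot\|_V$ in place of the Euclidean norm. The change makes the overlap, like $H$, independent of the choice of coordinates.

**Proposition 1.** *The overlap equals $(\beta-r(\theta,V))_+$, where*
$$r(\theta,V)=\min_{a\ne h}\frac{(x_h-x_a)^T\theta}{\|x_h-x_a\|_{V^{-1}}}.$$

Maximising $r$ therefore minimises the overlap. After $i$ batches, let $V_i$ be the sum of $xx^T$ over all pulls, and let $\theta_i$ be the least squares estimate.

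> **Algorithm 1: MaxOverlap($m$)**
>
> **Initialize.** Choose $d$ arms of largest absolute determinant, and let $B$ be the sum of their matrices $xx^T$. Play each of them $t_0=\lceil\sqrt\ell\rceil$ times.
>
> **Stopping rule.** Stop when $r(\theta_i,V_i)>\beta_i$, where $\beta_i^2=(1+1/t_0)\big(2\ell+\log\det(I+B^{-1}V_i)\big)$.
>
> **Sampling rule.** Otherwise play a multiset of $m$ arms whose matrix $U_i=\sum xx^T$ maximises $r(\theta_i,V_i+U_i)$. Ties are broken arbitrarily.
>
> **Recommendation rule.** Return the empirical best arm.

The sampling rule for $m=1$ is the one-step principle of Zaki et al. in this norm, before their reduction to a single rival.

## 4 Analysis of MaxOverlap

**Proposition 2.** *Algorithm 1 returns a wrong arm with probability at most $\delta$.*

In what follows the instance is fixed and $\delta\to0$. The lookahead $m$ is also fixed unless stated otherwise. Constants in $O(\cdot)$ may depend on both.

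We run the sampling rule for $O(\ell)$ rounds, ignoring the stopping rule. Let $\mathcal G$ be the event that throughout these rounds $\|\theta_i-\theta^*\|\le\ell^{-1/5}$ and every noise variable has size at most $\log\ell$. Then $\mathbb P(\mathcal G)\to1$ (Appendix A.1). On $\mathcal G$, for small $\delta$, the empirical best arm is $a^*$.

The *evidence* against arm $a$, its *planned* value, and its sensitivity to noise are

$$Z_i^a=\frac{(v_a^T\theta_i)^2}{2\|v_a\|^2_{V_i^{-1}}},\qquad \tilde Z_i^a=\frac{(v_a^T\theta_i)^2}{2\|v_a\|^2_{V_{i+1}^{-1}}},\qquad z_i^a=\frac{\Delta_aV_i^{-1}v_a}{\|v_a\|^2_{V_i^{-1}}}.$$

Let $Z_i$ and $\tilde Z_i$ be the minima over $a\neq a^*$. The rule maximises $\tilde Z_i$, and it stops when $Z_i>\beta_i^2/2=(1+o(1))\ell$.

Let $\zeta_i=\sum x\varepsilon$, summed over batch $i$. Given the past and the chosen batch, $\zeta_i\sim\mathcal N(0,U_i)$.

### 4.1 Upper bound for every linear bandit

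Let $m_0=d(d+1)/2+1$ and $m'=m-m_0$.

**Theorem 1.** *(a) For $m>m_0$, the overhead of MaxOverlap($m$) is at most*

$$\frac m{m'}\min\left\{d,\ \ \Big(\sqrt{1+\tfrac{dH}{m'}}+\sqrt{\tfrac{dH}{m'}}\Big)^2,\ \ \Big(1-\sqrt{\tfrac{8H\log(K-1)}{m'}}\Big)_+^{-1}\right\}.$$

*(b) If $m\to\infty$ and $m=o(\ell)$ as $\delta\to0$, the overhead is at most 1.*

The proof uses two lemmas.

**Lemma 1.** *On $\mathcal G$, uniformly in $i$ and $a$, we have $z_i^a=O(1)$, $z^a_{i+1}-z^a_i=O(1/t_0)$ and*
$$\tilde Z_i^a=Z_i^a+\tfrac12\|z_i^a\|_{U_i}^2+o(1),\qquad Z_{i+1}^a=\tilde Z_i^a+\langle z_i^a,\zeta_i\rangle+o(1).$$

**Lemma 2.** *Let $\mu=m'/(2H)$. On $\mathcal G$, $\tilde Z_i\ge Z_i+(1-o(1))\mu$.*

**Note 1.** With noiseless rewards, $Z_{i+1}=\tilde Z_i$, and Lemma 2 alone bounds the overhead by $m/m'$. All further loss is caused by noise.

**Note 2.** Theorem 1 uses the sampling rule only through Lemma 2. It therefore also holds if one maximises the concave function $r^2$ over fractional batches of size $m'$, and rounds up a solution supported on at most $m_0$ arms.

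### 4.2 Lower bound for the standard MAB

**Theorem 2.** *For all $K\ge3$, $m\ge1$ and $\epsilon>0$, there is an instance with arms $e_1,\dots,e_K$ and $H\le C(K,\epsilon)\,m$ on which MaxOverlap($m$) has overhead at least*
$$\frac{2K}{(1+\sqrt{K-1})^2}-\epsilon .$$

The fraction exceeds $1.029$ for $K=3$ and tends to 2 as $K$ grows.

The mechanism is as follows. The optimal design plays the best arm more often than any rival. MaxOverlap does so only when two rivals are nearly tied, and the resulting observation breaks the tie.

### 4.3 A matching lower bound

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Let $H_0\ge Cd^2$ and $\rho=dH_0/m$, and suppose $d\ge C(1+\rho^2)$. Then there is an instance of dimension at most $d$, with at most $2^d$ arms and $H\le H_0$, on which MaxOverlap($m$) has overhead at least*
$$1+c\min\{\rho^{1/2},\rho^{1/7}\}.$$

The instance forces many independent ties at once. Take an odd $q\ge13$, put $n=2^q$, and choose $\kappa,k,\Delta$ with

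$$0<\kappa\le\sqrt n,\quad k\ge2^{27}qn^3,\quad m\ge9n^2,\quad u:=\frac{\Delta^2}{2k^2q^2}=\frac{k}{2^{16}mqn\kappa^2}\le\frac1{k^2}.\tag{1}$$

There are $k$ blocks of coordinates. Block $j$ has $q$ *shared* coordinates $e_{jl}$, and $n$ *private* coordinates $f_{j,p}$ indexed by $p\in\{\pm1\}^q$. Put $\omega=\kappa q/n\le1$. For $\mathbf p=(p_1,\dots,p_k)$ define

$$v_{\mathbf p}=\sum_{j=1}^k\Big(\sum_{l=1}^qp_{jl}e_{jl}+\omega f_{j,p_j}\Big).$$

The parameter $\theta^*$ equals $n\Delta$ on every shared coordinate and $(\Delta/k-n\Delta\sum_lp_l)/\omega$ on $f_{j,p}$. Each block then contributes exactly $\Delta/k$ to $v_{\mathbf p}^T\theta^*$. The arms are:

- the zero vector, which is the best arm;
- every coordinate vector, signed so that its mean is negative;
- the *rivals* $-v_{\mathbf p}/(6kq)$.

Let $N$ be the smallest pull count of a shared arm. For a private arm $f$ with count $N_f$, put $s_f=(\omega N/N_f)^2$. For a rival that contains $f$, one pull of $f$ is worth about $s_f$ shared pulls.

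**Lemma 3.** *On $\mathcal G$, for small $\delta$, the following hold between batches.*

*(i) Only coordinate arms have been played, and every shared count is $N$ or $N+1$.*

*(ii) $N_f\le\max\{t_0,2\omega N\}$ for every private arm.*

*(iii) $s_f\le4n$ for every private arm.*

Let $c_i$ be determined before the rewards of batch $i$ are seen. We say that a quantity has *drift at least* $c_i$ if, on $\mathcal G$, it is at least $c_i+Y_i-o(1)$, where $(Y_i)$ are martingale differences with bounded conditional variance.

**Lemma 4.** *Suppose that at the start of batch $i$, at least half of the blocks contain a private arm with $s_f\ge4$, and $\|\theta_i-\theta^*\|_{V_i}^2\le640kn^{3/2}$. If the batch has $b$ shared pulls, then $\tilde Z_i-Z_{i+1}$ has drift at least*
$$\tfrac1{16}\sqrt{kub/q}-2000n^{3/2}.$$

Together the three theorems answer the question in the title.

**Corollary 1.** *There are absolute constants $c,C>0$ with the following property. Consider all instances with dimension at most $d$, at most $K$ arms and $H\le H_0$. Suppose $D=\min\{d,\lfloor\log_2K\rfloor\}\ge C$, $H_0\ge Cd^3$ and $0<\epsilon\le c$.*

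- *If $m\ge CDH_0/\epsilon^2$, the overhead is at most $1+\epsilon$ on every such instance.*
- *If $1\le m\le cDH_0/\epsilon^2$, the overhead exceeds $1+\epsilon$ on some such instance, however ties are broken.*

## 5 Conclusion and future work

MaxOverlap becomes optimal once it commits to long enough batches. Up to constants, it must plan $H\min\{d,\log K\}/\epsilon^2$ pulls ahead to lose only a factor $1+\epsilon$. Replanning more often can cost an unbounded factor.

Several questions remain open. For large $\rho=dH/m$ we place the worst-case overhead only between orders $\rho^{1/7}$ and $\rho$, and we give no upper bound for $m\le m_0$. The guarantees are in probability as $\delta\to0$, and the constants in Theorem 3 are far from optimised. We have not analysed the Euclidean version of the overlap.

## Appendix

### A.1 Proofs of Propositions 1 and 2

The $V$-distance from $\theta$ to $\partial R$ is $r=r(\theta,V)$. A segment from $\theta$ to a point of $\mathcal E\cap\overline{R^c}$ meets $\partial R$ at distance at least $r$ from $\theta$. So the overlap is at most $(\beta-r)_+$. If $\beta\ge r$, move a distance $\beta$ from $\theta$ along the $V$-normal to a nearest facet. The resulting point is at distance $\beta-r$ from a half-space containing $R$. This proves Proposition 1.

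Theorem 1 of Abbasi-Yadkori et al. (2011) states the following for a fixed $B\succ0$ and any $\delta'$. With probability at least $1-\delta'$, at all times,
$$\Big\|\sum x\varepsilon\Big\|^2_{(B+V)^{-1}}\le2\log(1/\delta')+\log\det(I+B^{-1}V).$$
We have $B+V_i\preceq(1+1/t_0)V_i$. Taking $\delta'=\delta$ therefore gives $\|\theta_i-\theta^*\|_{V_i}\le\beta_i$ for all $i$, as in Jedra and Proutiere (2020). At stopping, this ellipsoid lies in the interior of the recommended arm's cone. This proves Proposition 2. ∎

Taking $\delta'=1/\ell$ and using $V_i\succeq t_0B$ gives $\|\theta_i-\theta^*\|^2=O(\ell^{-1/2}\log\ell)$. With a Gaussian union bound, this shows $\mathbb P(\mathcal G)\to1$.

We also use the Hájek–Rényi inequality. For martingale differences $Y_j$ with bounded conditional variance, it gives
$$\max_i\ \frac{|\sum_{j<i}Y_j|}{i+t_0}\to0\quad\text{in probability}.\tag{2}$$

### A.2 Proofs of Lemmas 1 and 2

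*Proof of Lemma 1.* Fix $v=v_a$, and put $\sigma_i^2=\|v\|^2_{V_i^{-1}}$ and $w_i=V_i^{-1}v/\sigma_i^2$. Let $N_x$ be the pull counts. By the Cauchy–Binet formula,
$$\operatorname{adj}V_i=\sum_S\Big(\prod_{x\in S}N_x\Big)c_Sc_S^T,$$
where $S$ ranges over sets of $d-1$ arms and $c_S$ is their cross product. So $w_i$ is a convex combination of the finitely many vectors $c_S/(c_S^Tv)$ with $c_S^Tv\neq0$. Hence $w_i=O(1)$. This is the classical boundedness of weighted least squares solutions (Ben-Tal and Teboulle, 1990).

The identity $V_i^{-1}-V_{i+1}^{-1}=V_{i+1}^{-1}U_iV_i^{-1}$ and the bound $V_{i+1}^{-1}=O(1/t_0)$ give
$$w_{i+1}=w_i+O(1/t_0),\qquad \sigma_{i+1}^{-2}-\sigma_i^{-2}=w_{i+1}^TU_iw_i.$$
Since $v^T\theta_i=\Delta_a+o(1)$, the first expansion follows. It holds for every candidate batch.

Next, $\theta_{i+1}-\theta_i=V_{i+1}^{-1}\zeta_i'$, where $\zeta_i'=\zeta_i-U_i(\theta_i-\theta^*)$. So, exactly,
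$$Z^a_{i+1}=\tilde Z_i^a+(v^T\theta_i)\,w_{i+1}^T\zeta_i'+\tfrac12\sigma_{i+1}^2(w_{i+1}^T\zeta_i')^2.\tag{3}$$
On $\mathcal G$ we have $\|\zeta_i\|=O(\log\ell)$, which gives the second expansion. ∎

*Proof of Lemma 2.* By Carathéodory's theorem, some optimal design $w^*$ has at most $m_0$ support points. Round $m'w^*$ up and pad it to size $m$. This is a feasible batch with $U\succeq m'W^*$.

With infima taken over $\lambda$ outside the cone of $a^*$,
$$2\tilde Z_i\ge\inf_\lambda\|\lambda-\theta_i\|^2_{V_i+m'W^*}\ge2Z_i+m'\inf_\lambda\|\lambda-\theta_i\|^2_{W^*}.$$
Finally, $\inf_\lambda\|\lambda-\theta^*\|_{W^*}=H^{-1/2}$ and $\|\theta_i-\theta^*\|_{W^*}=o(1)$. ∎

### A.3 Proof of Theorem 1

Run $T\asymp\ell$ batches, and put $\nu=\max_{i\le T}Z_i/T$, which is $O(1)$ on $\mathcal G$. Suppose we show that $\nu\ge\nu_0-o_P(1)$ for a constant $\nu_0>0$. Then for every $\epsilon>0$, the algorithm stops within $\lceil(1+\epsilon)\ell/\nu_0\rceil$ batches with probability tending to one. The overhead is then at most $(m/m')(\mu/\nu_0)$. We obtain three values of $\nu_0$.

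Let $a(i)$ attain $Z_i$, and write $z_i=z_i^{a(i)}$. Applying Lemmas 1 and 2 to the arms $a(i+1)$ and $a(i)$ gives
$$Z_{i+1}-Z_i\ge\mu+\langle z_{i+1},\zeta_i\rangle-o(1),\qquad \|z_i\|_{U_i}^2\ge2\mu-o(1).\tag{4}$$

Set $\alpha=1/\log\ell$ and $\gamma=1-\alpha$, and define
$$A_i=I+\sum_{j<i}\gamma^{i-1-j}U_j,\qquad \Sigma_i=\sum_{j<i}\gamma^{i-1-j}\zeta_j.$$

**Step 1: the closest rival has gained little recently.** For every $j\le i$ we have $Z_i^{a(i)}-Z_j^{a(i)}\le Z_i-Z_j$. The weights $\gamma^{i-1-j}$ increase with $j$, so a nonnegative combination of these inequalities gives
$$\sum_{j<i}\gamma^{i-1-j}\big(Z^{a(i)}_{j+1}-Z^{a(i)}_j\big)\le\sum_{j<i}\gamma^{i-1-j}(Z_{j+1}-Z_j).$$
By Lemma 1, the left side is $\frac12\|z_i\|_{A_i}^2+\langle z_i,\Sigma_i\rangle+o(1/\alpha)$. Here replacing $z_j^{a(i)}$ by $z_i$ costs only $O(\log\ell/(\alpha^2t_0))$.

Summed over $1\le i\le T$, the right side equals $\sum_{l<T}\gamma^l(Z_{T-l}-Z_0)\le\nu T/\alpha$. Also $\mathbb E\|\Sigma_i\|^2\le m/\alpha$. Therefore
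$$\alpha\sum_{i\le T}\|z_i\|_{A_i}^2\le(2\nu+o_P(1))T.\tag{5}$$

**Step 2: a discounted potential.** We argue as in Russac et al. (2019). Let $\lambda_i=\operatorname{tr}(A_{i+1}^{-1}U_i)$. Since $A_{i+1}-U_i\succeq\gamma A_i$, we have $\lambda_i\le\log\det A_{i+1}-\log\det(\gamma A_i)$, and this bound telescopes.

The variable $\|\zeta_i\|^2_{A_{i+1}^{-1}}$ has conditional mean $\lambda_i$ and conditional variance at most $2\lambda_i$. Hence
$$\sum_{i<T}\lambda_i\le(1+o(1))\alpha dT,\qquad\sum_{i<T}\|\zeta_i\|^2_{A_{i+1}^{-1}}\le(1+o_P(1))\alpha dT.\tag{6}$$

**Step 3: the bounds in terms of $d$.** Sum the first inequality in (4), and apply Cauchy–Schwarz with (5) and (6). This gives $\nu\ge\mu-\sqrt{2d\nu}-o_P(1)$. We may thus take
$$\nu_0=\big(\sqrt{\mu+d/2}-\sqrt{d/2}\big)^2,$$
which yields the second term of the theorem.

We also have $U_i\preceq\lambda_iA_{i+1}$, so $\|z_i\|^2_{U_i}\le\lambda_i(\|z_i\|_{A_i}^2+O(1))$. Take square roots in the second inequality of (4), sum, and apply Cauchy–Schwarz again. This gives $\mu\le d\nu+o_P(1)$, which yields the first term.

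**Step 4: the bound in terms of $K$.** Lemmas 1 and 2 give $\tilde Z_i^a-Z_i\ge\max\{\mu,\frac12\|z_i^a\|^2_{U_i}\}-o(1)$. So for $0<\eta<1$,
$$Z_{i+1}-Z_i\ge(1-\eta)\mu+\min_aX_a-o(1),\qquad X_a=\tfrac\eta2\|z_i^a\|_{U_i}^2+\langle z_i^a,\zeta_i\rangle.$$
Conditionally $\mathbb Ee^{-\eta X_a}=1$, so $\mathbb E\min_aX_a\ge-\log(K-1)/\eta$. Use (2) and optimise over $\eta$. This gives $\nu_0=\mu-2\sqrt{\mu\log(K-1)}$ whenever that is positive, which yields the third term.

**Part (b).** Lemma 2, identity (3) and the bound on $w_i$ hold uniformly in $m$. Dropping the square in (3) gives
$$Z_{i+1}-Z_i\ge(1-o(1))\frac m{2H}-C\|\zeta_i\|,$$
with $C$ independent of $m$. Since $\mathbb E\|\zeta_i\|\le\sqrt m=o(m)$, summing over the batches finishes the proof. ∎

### A.4 Proof of Theorem 2

Fix $0<\gamma\le1/100$ and distinct numbers $g_2,\dots,g_K\in[1,1+\gamma^2]$. Let arm 1 be best, with gaps $\Delta_a=g_a\Delta$. Giving arm 1 a weight $\sqrt{K-1}$ times that of each other arm shows $H\le(1+\sqrt{K-1})^2/\Delta^2$.

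Work on $\mathcal G$. Let $N_a$ be the pull counts, and put
$$\sigma_a^2=\frac1{N_1}+\frac1{N_a},\qquad \chi=\frac{N_1}{\min_{a\ge2}N_a}.$$
Between batches we always have $N_a\le N_1+1$. At a first violation, moving one pull of the batch from $a$ to arm 1 would strictly reduce every variance.

The coordinates of $z_i^a$ have size at most $\Delta_a$. So one pull changes any planned evidence by less than $\Delta^2$.

Consider a batch that starts with $\chi\in[1+\gamma,1+2\gamma]$ and contains $b\ge1$ pulls of arm 1. Let $a$ attain $\tilde Z_i$. Comparing $a$ with the least played rival gives
$$N_1\sigma_a^2\ge\frac{2+\gamma}{(1+\gamma^2)^2}-o(1),$$
so $N_1/N_a\ge1+\gamma/2$. Moving a pull from arm 1 to $a$ would therefore raise $\tilde Z^a_i$. Since the batch is optimal, some other rival $a'$ has $\tilde Z_i^{a'}\le\tilde Z_i+\Delta^2$.

Up to $o(1)$, the first coordinates of $z_i^a$ and $z_i^{a'}$ are $(2Z_i/N_1)/\Delta_a$ and $(2Z_i/N_1)/\Delta_{a'}$. Moreover $2Z_i/N_1\ge\Delta^2/3$. Since the $g_a$ are distinct, there is $c_1=c_1(g)>0$ such that, conditionally,
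$$\mathbb E\min\{\langle z_i^a,\zeta_i\rangle,\langle z_i^{a'},\zeta_i\rangle\}=-\tfrac12\mathbb E|\langle z_i^a-z_i^{a'},\zeta_i\rangle|\le-c_1\Delta\sqrt b.$$
This loss is the discrete analogue of the local time term in Tanaka's formula. By Lemma 1, $Z_i-Z_{i+1}$ has drift at least
$$c_1\Delta b/\sqrt m-2m\Delta^2.$$
The same bound holds when $b=0$, using the arm $a$ alone.

Initially $\chi=1$. Suppose that $\chi$ first exceeds $1+2\gamma$ when $N_1=N$. Consider the preceding run of batches that start with $\chi\ge1+\gamma$. It contains at least $\gamma N/2$ pulls of arm 1 and at most $K(N+1)/m$ batches.

Over this run $Z_i$ falls by at most $o(N)$, because variances decrease and the estimated gaps are accurate to $o(1)$. Summing the drift bound and using (2) gives
$$\frac{c_1\gamma\Delta}{2\sqrt m}\le2K\Delta^2+o_P(1).$$
Choose $\Delta=c_1\gamma/(8K\sqrt m)$, so that this fails. Then, with probability tending to one, $\chi\le1+2\gamma$ throughout.

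The stopping condition for the least played rival now gives
$$\tau\ge K\min_{a\ge2}N_a-1\ge(1-o(1))\,K\Big(1+\frac1{1+2\gamma}\Big)\frac{2\ell}{(1+\gamma^2)^2\Delta^2}.$$
Divide by $2H\ell$ and take $\gamma$ small. ∎

### A.5 Proof of Lemma 3

We use induction over the batches. The claims hold after initialization. Assume that they hold at the start of a batch, and write $V=V_i$.

Evidence does not depend on the scale of a contrast, so we use $v_{\mathbf p}$ for rival $\mathbf p$. Put $\sigma^2_{\mathbf p}=\|v_{\mathbf p}\|^2_{V^{-1}}$ and $\bar\sigma^2=\max_{\mathbf p}\sigma_{\mathbf p}^2$. By (iii), $\omega^2/N_f=\omega\sqrt{s_f}/N\le2q/N$. Hence
$$\frac{kq}{N+1}\le\sigma_{\mathbf p}^2\le\frac{3kq}N.\tag{7}$$

Since $q$ is odd, the private coordinates of $\theta^*$ have size at least $(n-1)\Delta/\omega$. By (iii), the evidence against every coordinate arm then exceeds $N\Delta^2$. So only the rivals matter in the minimum, for every candidate batch.

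Up to $O(N^{-3})$, a pull of $x$ reduces $\sigma^2_{\mathbf p}$ by $(x^TV^{-1}v_{\mathbf p})^2$, and these reductions add over the batch. In units of $N^{-2}$, and up to $o(1)$:

- a shared pull is worth 1 to every rival;
- a pull of a private arm $f$ is worth $s_f$ to the rivals containing $f$, and 0 to the others;
- a pull of any other arm is worth at most $1/4$, by (7).

An optimal batch thus contains only shared arms and private arms with $s_f>1/2$. Any other pull could be replaced by a shared one, to the benefit of all rivals. This gives (ii) and keeps $V$ diagonal.

The shared part of the variance is the same sum of reciprocal counts for every rival. Strict convexity of the reciprocal now gives (i).

Call a rival *critical* if $\tilde Z_i^{\mathbf p}\le\tilde Z_i+1$. Let $s_j$ be the largest $s_f$ in block $j$. We record two facts.

**(F1)** *A critical rival has $\sigma^2_{\mathbf p}=(1-O(\ell^{-1/5}))\bar\sigma^2$. Its private arm in block $j$ has $s_f=s_j-o(1)$.* The first claim holds because all estimated gaps are $\Delta+O(\ell^{-1/5})$ and $\tilde Z_i\asymp N$. The second follows because $\bar\sigma^2-\sigma_{\mathbf p}^2$ is the sum over blocks of the nonnegative terms $\omega(\sqrt{s_j}-\sqrt{s_f})/N$.

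**(F2)** *No replacement of at most $k$ shared pulls strictly reduces the planned variance of every critical rival.* Such a replacement costs any other rival at most $ku+o(1)<1$ in planned evidence. It would therefore raise $\tilde Z_i$.

Suppose that $s_j\ge2n$ for some $j$. Then the batch has fewer than $n$ shared pulls. Otherwise we could replace $n$ of them by one pull of each private arm of block $j$, and (F1) would contradict (F2).

Consider the current run of such batches, during which $N$ grows from $N'$ to $N''$. At its start, $\max_f s_f\le2n+o(1)$ and $\omega N'\ge t_0$. Since $m\ge9n^2$, the run has at least $8\kappa$ private pulls per shared pull. By (ii), the total number of private pulls is at most $2\kappa kqN''$. Thus
$$8\kappa kq(N''-N'-1)\le2\kappa kqN''.$$
So $N''\le(4/3+o(1))N'$, and every $s_f$ is at most $(32/9+o(1))n<4n$. A batch outside such a run ends with $s_f\le2n+o(1)$. This proves (iii). ∎

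### A.6 Proof of Lemma 4

Applying Lemma 1 to a rival attaining $\tilde Z_i$ shows that the drift is at least zero. This suffices if $b<4kq$, because $u\le k^{-2}$. So assume $b\ge4kq$. By Lemma 3(i), every shared arm then gets at least $b/(2kq)$ pulls in the batch.

**Step 1: two distant critical rivals.** Let $J$ be the set of blocks with $s_j\ge4$, and let $\mathbf p$ attain $\tilde Z_i$. Replace $|J|$ shared pulls by one pull of each $f_{j,p_j}$ with $j\in J$.

By (F1), this reduces the variance of every rival that agrees with $\mathbf p$ on at least half of $J$. By (F2), some critical rival $\mathbf p'$ must then differ from $\mathbf p$ in at least $|J|/2\ge k/4$ blocks. In the rest of the proof, $j$ ranges over the blocks where they differ.

**Step 2: their hybrids are nearly critical on average.** For signs $\chi=(\chi_j)$, let $\mathbf p(\chi)$ follow $\mathbf p$ where $\chi_j=1$ and $\mathbf p'$ where $\chi_j=-1$. Estimated gaps and planned variances add over blocks. So
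$$\tilde Z_i^{\mathbf p(\chi)}=F\Big(g+\sum_j\chi_ja_j,\ w+\sum_j\chi_jc_j\Big),\qquad F(g,w)=\frac{g^2}{2w}.$$
Here $(g,w)$ is the average of the estimated gaps and planned variances of $\mathbf p$ and $\mathbf p'$. The pair $(a_j,c_j)$ is half their difference in block $j$. We have $a_j=o(1)$, and $c_j=o(w)$ by (F1).

Switching block $j$ in either critical rival lowers its planned evidence by at most 1, which is a fraction $O(1/N)$ of it. Taking logarithms in these two inequalities gives
$$gc_j/w=(2+o(1))a_j+O(1/N).$$

With $\pi=g/w$, we have the identity
$$F(G,W)=\pi G-\frac{\pi^2}2W+\frac{(G-\pi W)^2}{2W}.$$
Convexity of $F$ gives $F(g,w)\le\tilde Z_i+1$. Averaging the identity over uniform signs therefore yields
$$\mathbb E_\chi\tilde Z_i^{\mathbf p(\chi)}\le\tilde Z_i+1+\sum_ja_j^2/w+o(1).$$

The block-$j$ part of $(v_{\mathbf p}-v_{\mathbf p'})/2$ is orthogonal to $\theta^*$, and its squared $V^{-1}$-norm is at most $2q/N$. Cauchy–Schwarz in each block, together with (7), gives
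$$\sum_ja_j^2/w\le\frac{2+o(1)}k\|\theta_i-\theta^*\|_V^2.$$
Hence
$$\mathbb E_\chi\tilde Z_i^{\mathbf p(\chi)}\le\tilde Z_i+2000n^{3/2}.\tag{8}$$
The differences $\tilde Z_i^{\mathbf p(\chi)}-\tilde Z_i$ are nonnegative and at most $2^k$ in number. So (8) also shows that each is $O(1)$.

**Step 3: the noise selects a hybrid.** By (F1), every hybrid has variance $(1-O(\ell^{-1/5}))\bar\sigma^2$. Thus
$$\langle z_i^{\mathbf p(\chi)},\zeta_i\rangle=\frac\Delta{\bar\sigma^2}v_{\mathbf p(\chi)}^TV^{-1}\zeta_i+o(1)=X_0+\sum_j\chi_jX_j+o(1).$$
All the $X$'s are conditionally centred Gaussians with bounded variance. The $X_j$ with $j\ne0$ involve disjoint coordinates, so they are independent.

Each $X_j$ involves a shared coordinate on which $\mathbf p$ and $\mathbf p'$ differ. By (7), its standard deviation is at least
$$(1-o(1))\frac{\sqrt{2u}}3\sqrt{\frac b{2kq}}.$$

Choose $\chi_j=-\operatorname{sign}X_j$. These signs are independent and uniform. Lemma 1 gives
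$$Z_{i+1}\le\tilde Z_i^{\mathbf p(\chi)}+X_0-\sum_j|X_j|+o(1).$$
There are at least $k/4$ terms in the sum, and $\sqrt{2/\pi}/12>1/16$, where $\pi$ now has its usual meaning. So $\sum_j\mathbb E|X_j|\ge\frac1{16}\sqrt{kub/q}$. Combining this with (8) proves the lemma. ∎

### A.7 Proof of Theorem 3

**Step 1: the benchmark.** Use the design with weights proportional to 1 on shared arms and to $\omega/\sqrt n$ on private arms. The maximum in the definition of $H$ is then attained by the rivals, and
$$2H\le(1+\kappa/\sqrt n)^2/u\le4/u.\tag{9}$$

Put $N_*=\lfloor(1-1/\log\ell)\,2\ell kq/\Delta^2\rfloor$ and $Q=kqN_*=(1-o(1))\ell/u$. By (7), on $\mathcal G$ the algorithm cannot stop while $N\le N_*$. So it makes at least $Q$ shared pulls. We show that it also makes at least $\kappa Q/8$ private pulls, with probability at least $0.9-o(1)$.

**Step 2: a window of batches.** Consider the batches that start with $N_*/2\le N\le N_*$. They contain $(1/2+o(1))Q$ shared pulls. By Lemma 3(ii), there are at most $(1/2+2\kappa+o(1))Q/m$ of them.

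By Lemma 3, each count stays during this window in a deterministic interval whose endpoints have ratio at most $8\sqrt n$. Let $S_x(t)$ be the sum of the first $t$ noise variables of arm $x$. Then
$$\|\theta_i-\theta^*\|^2_{V_i}=\sum_xS_x(N_x)^2/N_x.$$
By Doob's inequality, the maximum of each term over its interval has mean at most $32\sqrt n$. There are at most $2kn$ terms. So, with probability at least $0.9-o(1)$, the norm condition of Lemma 4 holds throughout the window.

**Step 3: private pulls must pay for the losses.** Let $\Psi_i=\Delta^2/(2\bar\sigma^2)$, so that $Z_i=(1+o(1))\Psi_i$. Put $\bar u=\Delta^2/(2N^2\bar\sigma^4)\le u+o(1)$.

Suppose batch $i$ has $b_i$ shared pulls, and let $P_i$ be the sum of $s_f$ over its private pulls. Shared pulls help every rival, so
$$\Psi_{i+1}-\Psi_i\ge\bar ub_i-o(1).$$
A rival attaining $Z_i$ has variance $(1-o(1))\bar\sigma^2$. Applying Lemma 1 to it gives
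$$\tilde Z_i-Z_i\le\bar u(b_i+P_i)+o(1).$$
Subtract the two inequalities and sum over the window. Since $Z_i-\Psi_i=o(\ell)$ at both ends,
$$\sum_i(\tilde Z_i-Z_{i+1})\le u\sum_iP_i+o(\ell).\tag{10}$$

Each private arm enters the window with $N_f\ge\omega N_*/(4\sqrt n)$. Summing $(\omega N_*/t)^2$ over its later counts $t$ shows that it contributes at most $(4+o(1))\sqrt n\,\omega N_*$ to $\sum_iP_i$. Thus
$$\sum_iP_i\le(4+o(1))\sqrt n\,\kappa Q.$$

Now suppose that at the start of every batch in the window, at least half of the blocks have $s_j\ge4$. Insert Lemma 4 into (10). Use (2) and $\sqrt{b_i}\ge b_i/\sqrt m$, and multiply by $m/Q$. The result is
$$\frac1{32}\sqrt{\frac{kmu}q}\le4\sqrt n\,\kappa\,mu+2000n^{3/2}\big(\tfrac12+2\kappa\big)+o_P(1).$$
By (1), the left side is $k/(2^{13}q\sqrt n\kappa)$, and the first term on the right is half of that. Since $\kappa\le\sqrt n$, this forces $k\le2^{14}\cdot6000\,qn^3<2^{27}qn^3$, contradicting (1).

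So, with probability at least $0.9-o(1)$, there is a time in the window when at least half of the blocks have $s_j<4$. Every private arm of these blocks then has $N_f\ge\omega N_*/4$. This accounts for at least $\kappa Q/8$ private pulls.

By (9), the overhead is at least
$$\frac{1+\kappa/8}{(1+\kappa/\sqrt n)^2}\ge\frac{1+\kappa/8}{1+3\kappa/\sqrt n}\ge1+\frac\kappa{64}.$$

**Step 4: choice of parameters.** There are two cases.

- If $\rho\le13\cdot2^{58}$, take $q=13$ and define $\kappa$ by $2^{19}qn^2\kappa^2=\rho$.
- Otherwise take the largest odd $q$ with $2^{19}qn^3\le\rho$, and put $\kappa=\sqrt n$.

In both cases $\kappa\le\sqrt n$, $\kappa\ge c\min\{\rho^{1/2},\rho^{1/7}\}$ and
$$2^{-7}\rho\le2^{19}qn^2\kappa^2\le\rho.$$

Put $k=\lfloor d/(2n)\rfloor\ge d/(4n)$, and define $\Delta$ by the equation in (1). The instance has dimension at most $d$ and at most $2^d$ arms.

The last display gives $2^{-9}H_0\le1/u\le H_0/2$. So $H\le H_0$ by (9), and $u\le k^{-2}$ because $H_0\ge Cd^2$. Finally, $d\ge C(1+\rho^2)$ gives $k\ge2^{27}qn^3$ and $m=dH_0/\rho\ge9n^2$. All the conditions in (1) hold. ∎

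### A.8 Proof of Corollary 1

The first claim follows from the second and third terms of Theorem 1(a), since $m_0\le H_0$.

For the second claim, let $C_3$ be the constant of Theorem 3. There are three ranges of $m$.

- If $m\ge DH_0$, apply Theorem 3 with $D$ in place of $d$. The overhead is at least $1+c'\sqrt{DH_0/m}$ for an absolute constant $c'$.
- If $C_3D^3\le m<DH_0$, apply Theorem 3 with $D$ in place of $d$ and $m/D$ in place of $H_0$. The overhead is at least $1+c'$.
- If $m<C_3D^3$, apply Theorem 2 with three arms. The overhead is at least $1.02$, and $H$ is at most an absolute constant times $m$, so $H\le H_0$.

Each of these bounds exceeds $1+\epsilon$ when $c$ is small enough. ∎
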